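# Square-root acceleration of the Gauss–Seidel method by a subdiagonal preconditioner for a class of H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2008, Liu, Chen and Cai proposed the lower bidiagonal preconditioner $I+K_\beta$ for the Gauss–Seidel method and proved convergence for H-matrices in a range of nonnegative parameters. We show that this preconditioner can change the order of the convergence rate. Let $A$ be a Hermitian H-matrix of order $n\ge5$ with unit diagonal, smallest eigenvalue $\delta$, and subdiagonal entries of modulus at least $\eta$. We construct real parameters, some of them negative, for which the Gauss–Seidel method for $(I+K_\beta)A$ reduces the energy norm of the error by a factor $\epsilon\le1/2$ in $O(\delta^{-1/2}\log(1/\epsilon))$ sweeps. The constant depends only on $\eta$. In the worst case, no choice of parameters improves this order. If $A$ is also an M-matrix, parameters in $[0,1]$ leave the spectral radius at least $1-4\delta/\eta^2$. The acceleration theorem extends to lexicographically ordered grids and, with a rate of optimal order, to matrices with a suitably small skew-Hermitian part.

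*Keywords:* H-matrix; Preconditioner; Gauss–Seidel method; Rate of convergence; Lyapunov function

## 1. Introduction

Let
$$Ax=b,\qquad A=I-L-U, \tag{1}$$
be a complex linear system of order $n$, with $L$ strictly lower and $U$ strictly upper triangular. A preconditioned Gauss–Seidel method replaces (1) by $PAx=Pb$, where $P$ is sparse and nonsingular, and computes
$$Mx^{m+1}=Nx^m+Pb,\qquad m=0,1,2,\ldots. \tag{2}$$
Here $M$ is the lower triangular part of $PA$, diagonal included, and $N=M-PA$.

Gunawardena et al. [2] built $P$ from the superdiagonal of $A$, and Kohno et al. [3] added one parameter to each row. Convergence and comparison theorems for these and related preconditioners can be found in [4–6]. Liu, Chen and Cai [1] used the subdiagonal instead, taking $P=I+K_\beta$ with
$$K_\beta=\begin{bmatrix}0&&&\\-\beta_1a_{21}&0&&\\&\ddots&\ddots&\\&&-\beta_{n-1}a_{n,n-1}&0\end{bmatrix}.$$
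For an H-matrix $A$ with nonzero subdiagonal, they found bounds $\beta_i'>1$ such that $PA$ is an H-matrix whenever $0\le\beta_i<\beta_i'$.

That result does not say whether anything is gained. In fact, the splitting used in [1] is $PA=P(I-L)-PU$. Its iteration matrix is $(I-L)^{-1}U$ for every $\beta$, exactly as without preconditioning. The method (2) differs from it only in the treatment of the diagonal of $K_\beta U$, so one might expect little from $I+K_\beta$.

The natural benchmark is successive overrelaxation (SOR). For a symmetric M-matrix with unit diagonal and smallest eigenvalue $\delta$, it raises the asymptotic rate from order $\delta$ to order $\sqrt\delta$. This is due to Young [7] for consistent orderings and to Kahan [8] in general; see [9, Chapter 4]. To our knowledge, no change of order has been proved for $I+K_\beta$.

We prove three results.

- For Hermitian H-matrices with sufficiently many subdiagonal entries bounded away from zero (Definition 2.2), suitable real parameters give a rate of order $\sqrt\delta$. The estimate holds in the energy norm, uniformly in $n$, and needs neither sparsity nor consistent ordering. A small skew-Hermitian part of size $\gamma$ (Definition 2.3) changes the rate to order $\delta/(\sqrt\delta+\gamma)$. This is Theorem 3.1.
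- For symmetric M-matrices with subdiagonal bounded away from zero, parameters in $[0,1]$ give only a spectral gap $O(\delta)$ (Theorem 3.2).
- Among norm estimates that are uniform in $n$, the rate in Theorem 3.1 has the best possible order. This remains so for complex parameters that change from sweep to sweep (Theorem 3.3).

The construction modifies three rows in each of a family of groups of five consecutive rows. The difference of successive iterates then acts as a momentum. The analogy between relaxation and damped waves goes back to Garabedian [10]. We also use the energy identity behind the Ostrowski–Reich theorem [9] and a cross term of the kind familiar from hypocoercivity [11]. Theorem 3.3 adapts the finite-propagation argument used for lower bounds in optimization [12].

## 2. Preliminaries

The matrix $K_\beta U$ is upper triangular, with diagonal part
$$D_\beta=\operatorname{diag}(0,\ \beta_1a_{21}a_{12},\ \ldots,\ \beta_{n-1}a_{n,n-1}a_{n-1,n}).$$
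Hence the Gauss–Seidel splitting of $(I+K_\beta)A$ is
$$M_\beta=(I+K_\beta)(I-L)-D_\beta,\qquad N_\beta=(I+K_\beta)U-D_\beta .$$
When $M_\beta$ is nonsingular, the iteration matrix $T_\beta=M_\beta^{-1}N_\beta$ satisfies
$$T_\beta=I-F^{-1}A,\qquad F=I-L-X,\qquad X=(I+K_\beta)^{-1}D_\beta. \tag{3}$$
The matrix $F=(I+K_\beta)^{-1}M_\beta$ is lower triangular.

Throughout, $H=(A+A^*)/2=I-B$ with $B=(b_{ij})$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathbf e_j$ for the unit vectors. Inequalities and absolute values of vectors and matrices are entrywise.

**Definition 2.1** ([9]). An M-matrix is a matrix $sI-Y$ with $Y\ge0$ and $s>\rho(Y)$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. If $\langle A\rangle$ is an M-matrix, then $A$ is an H-matrix.

We assume that $H$ is an H-matrix. Then $\|B\|\le\|\,|B|\,\|<1$, so $H$ is positive definite and $\|H\|\le2$. There is also a vector $v>0$ with $\langle H\rangle v\ge0$. We put $\|x\|_H=(x^*Hx)^{1/2}$ and use the same symbol for the induced matrix norm.

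If every product $a_{i,i+1}a_{i+1,i}$ vanishes, then $D_\beta=0$ and the preconditioner has no effect. Some coupling of consecutive indices is therefore necessary.

**Definition 2.2.** Let $0<\eta<1$ and let $\ell\ge0$ be an integer. A pair $\{i,j\}$ is a *strong edge* if $|b_{ij}|\ge\eta$. A *cell* consists of five consecutive indices, each joined to the next by a strong edge.

The matrix $H$ is *$(\eta,\ell)$-linked* if there are a family of disjoint cells and a vector $v>0$ with $\langle H\rangle v\ge0$ such that the following holds. Every index is joined, by a path of at most $\ell$ strong edges, to an index $i$ that lies in one of these cells or satisfies $(\langle H\rangle v)_i\ge\eta v_i$.

For example, $H$ is $(\eta,4)$-linked if $n\ge5$ and $|b_{i+1,i}|\ge\eta$ for all $i$.

**Definition 2.3.** The matrix $A$ is *$\gamma$-Hermitian* if $a_{ij}=-(1+\varepsilon_{ij})b_{ij}$ for $i\ne j$, with real numbers $|\varepsilon_{ij}|\le\gamma$, and
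$$\|(A-H)x\|\le\gamma\|x\|_H\quad\text{for all }x.$$
Hermitian matrices correspond to $\gamma=0$.

Let $H$ be $(\eta,\ell)$-linked, and fix the cells and the vector $v$. **When working in one cell, we number its indices $1,\ldots,5$.** The letters $c$ and $C$ denote positive constants that depend only on $\eta$ and $\ell$ and may change from line to line.

Define
$$p_{ij}=|b_{ij}|\frac{v_j}{v_i},\qquad \Pi=(p_{ij}),\qquad s_i=1-\sum_jp_{ij}\ge0,\qquad \phi_{ij}=\frac{b_{ij}}{p_{ij}},$$
with $\phi_{ij}=1$ if $b_{ij}=0$. Then
$$p_{ij}p_{ji}=|b_{ij}|^2,\qquad \phi_{ij}\phi_{ji}=1,\qquad p_{ij}|\phi_{ij}|^2=p_{ji}.$$
On a strong edge, $\eta^2\le p_{ij}\le1$ and $\eta\le|\phi_{ij}|\le\eta^{-1}$. The quantity $p_{ij}|x_i-\phi_{ij}x_j|^2$ is symmetric in $i$ and $j$, and expanding the squares gives
$$\|x\|_H^2=\sum_is_i|x_i|^2+\sum_{j<i}p_{ij}|x_i-\phi_{ij}x_j|^2. \tag{4}$$

**Lemma 2.1.** *Let $O$ be the set of indices that are neither the fourth nor the fifth index of a cell, and let $\tau=(\ell+3)\eta^{-2\ell-6}$. Then $G=(I-\Pi_{OO})^{-1}=\sum_{k\ge0}\Pi_{OO}^k$ satisfies $G\mathbf 1\le\tau\mathbf 1$. Moreover,*
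$$\|x\|^2\le C\Big(\|x\|_H^2+\sum_{i\notin O}|x_i|^2\Big). \tag{5}$$

**Proof.** Consider the random walk with transition probabilities $p_{ij}$ that is killed at $i$ with probability $s_i$. By Definition 2.2, a walk starting in $O$ is killed or leaves $O$ within $\ell+3$ steps with probability at least $\eta^{2\ell+6}$. Thus $\Pi_{OO}^{\ell+3}\mathbf 1\le(1-\eta^{2\ell+6})\mathbf 1$. Summing the series gives the first claim.

The matrix $G$ is similar to $(\langle H\rangle_{OO})^{-1}$, so the smallest eigenvalue of $\langle H\rangle_{OO}$ is at least $1/\tau$. Write $x=x'+x''$, with $x'$ supported in $O$ and $x''$ outside $O$. Then
$$\|x'\|^2\le\tau|x'|^{\mathrm T}\langle H\rangle|x'|\le\tau\|x'\|_H^2\le2\tau\|x\|_H^2+4\tau\|x''\|^2,$$
which implies (5). □

Call a matrix $Y$ *$t$-aligned* if its diagonal entries lie in $[-t,t]$ and $y_{ij}=t_{ij}b_{ij}$ with $t_{ij}\in[-t,t]$ for $i\neq j$. In that case $Y^*$ is also $t$-aligned.

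**Lemma 2.2.** *If $Y$ is $t$-aligned, then $\|Y\|\le2t$, and there is a real diagonal matrix $\Lambda$ with*
$$\|\Lambda\|\le2t,\qquad \|(Y-\Lambda)x\|\le\sqrt2\,t\|x\|_H\quad\text{for all }x.$$

**Proof.** The first claim follows from $|Y|\le t(I+|B|)$. Put $\Lambda_{ii}=y_{ii}+\sum_{j\neq i}t_{ij}p_{ij}$. Then
$$((Y-\Lambda)x)_i=\sum_{j\ne i}t_{ij}p_{ij}(\phi_{ij}x_j-x_i).$$
Now apply the Cauchy–Schwarz inequality, the bound $\sum_jp_{ij}\le1$, and (4). □

## 3. Convergence results

**Theorem 3.1.** *There are positive constants $c,C,\gamma_0$, depending only on $\eta$ and $\ell$, with the following property. Let $A$ have unit diagonal, let its Hermitian part $H$ be an $(\eta,\ell)$-linked H-matrix, and let $0<\delta\le\lambda_{\min}(H)$. Suppose that $A$ is $\gamma$-Hermitian with $\gamma\le\gamma_0$.*

*Then there are real parameters $|\beta_i|\le C$, three per cell being nonzero and all others zero, such that $M_\beta$ is nonsingular, $\|M_\beta^{-1}\|\le C$, and*
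$$\|T_\beta^m\|_H\le C\Big(1+\frac{\gamma}{\sqrt\delta}\Big)\exp\Big(-\frac{c\,\delta\,m}{\sqrt\delta+\gamma}\Big),\qquad m\ge1. \tag{6}$$
*In particular, if $A$ is Hermitian, then*
$$\|T_\beta^m\|_A\le Ce^{-cm\sqrt\delta},\qquad \rho(T_\beta)\le e^{-c\sqrt\delta}.$$

**Proof.** Let $0<\sigma\le1$. This number is chosen in Step 4, and no constant depends on it. Steps 1–3 concern $H$ alone. We write $L_0,U_0,X_0,F_0$ for the matrices in (1) and (3) with $H$ in place of $A$.

*Step 1. Choice of the parameters.* Put $\theta=\tau+1$, and let
$$\mu\ge1,\qquad R\ge\max\{4\mu\eta^{-4},\,2\theta\eta^{-2}\}. \tag{7}$$
The numbers $\mu$ and $R$ are fixed in Step 3. Until then, all constants are independent of them.

Define $\omega\in\mathbb R^n$ as follows. In each cell, $\omega_4=R$ and $\omega_5=0$. The entries on $O$ are determined by requiring that
$$g:=(I-\Pi)\omega+(1-\sigma)\mathbf 1$$
satisfy $g_2=-2\mu$ in each cell and $g_i=0$ at all other indices of $O$.

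For $i\in O$, let $q_i$ be the sum of $p_{ij}$ over the fourth indices $j$ of all cells. Let $\mathbf 1_2$ be the indicator vector of the second indices, and put $u=Gq$. Then
$$\omega_O=Ru-(1-\sigma)G\mathbf 1-2\mu G\mathbf 1_2 .$$
Since $0\le q\le(I-\Pi_{OO})\mathbf 1$, we have $0\le u\le\mathbf 1$. In each cell $q_3\ge\eta^2$ and $p_{23}\ge\eta^2$, so $\Pi_{OO}q\ge\eta^4\mathbf 1_2$. It follows that $u\ge G\Pi_{OO}q\ge\eta^4G\mathbf 1_2$ and that $u_2,u_3\ge\eta^4$. By (7) and Lemma 2.1,
$$\tfrac12Ru-\tau\mathbf 1\le\omega_O\le R\mathbf 1 .$$
Hence the weights $w_i=\omega_i+\theta$ satisfy
$$1\le w_i\le2R\ \text{ for all }i,\qquad w_2,w_3,w_4\ge\tfrac12\eta^4R,\quad w_5=\theta\ \text{ in each cell}. \tag{8}$$
From $-\tau\le\omega_j\le R$, $\omega_4=R$ and $\omega_5=0$ we also obtain
$$\eta^2R\le g_4\le2R,\qquad \tfrac12\eta^2R\le-g_5\le R .$$

In each cell, determine $\kappa\in(0,2)$ and $\nu>0$ from
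$$\kappa\big(2p_{45}+\nu|\phi_{54}|^2\big)=g_4,\qquad \nu(2-\kappa)=-g_5. \tag{9}$$
After $\nu$ is eliminated, the left side of the first equation increases from $0$ to $\infty$ on $(0,2)$. So (9) has exactly one solution. From $2\nu=-g_5+\nu\kappa$ and $\nu\kappa\le\eta^{-2}g_4$ we get
$$\tfrac14\eta^2R\le\nu\le2\eta^{-2}R. \tag{10}$$
In each cell set
$$\beta_1=-\frac{\mu}{|b_{12}|^2},\qquad \beta_3=\frac{\kappa p_{45}}{|b_{34}|^2},\qquad \beta_4=-\frac{\nu}{|b_{45}|^2}, \tag{11}$$
and let all other parameters be zero. By (3), the matrix $X_0$ has just four nonzero entries per cell:
$$(X_0)_{22}=-\mu,\quad (X_0)_{44}=\kappa p_{45},\quad (X_0)_{54}=\nu\kappa\phi_{54},\quad (X_0)_{55}=-\nu. \tag{12}$$
Put $Q=F_0+F_0^*-H=I-X_0-X_0^*$. Equations (9) and (12) give
$$x^*Qx=\sum_i(1-g_i)|x_i|^2+\sum_{\rm cells}\nu\kappa|x_5-\phi_{54}x_4|^2. \tag{13}$$

*Step 2. A weighted identity.* For arbitrary $x,y\in\mathbb C^n$, put
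$$z=x-y,\qquad f=F_0z+Hy=x-L_0x-U_0y-X_0z .$$
Call an ordered pair $(i,j)$ *delayed* if $j>i$ and it is not the pair $(4,5)$ of a cell. Let $\xi_{ij}=y_j$ for delayed pairs and $\xi_{ij}=x_j$ otherwise. Define
$$r_i=x_i-\sum_jb_{ij}\xi_{ij},\qquad \Gamma_i=s_i|x_i|^2+\sum_jp_{ij}|x_i-\phi_{ij}\xi_{ij}|^2 .$$
We have $r_i=s_ix_i+\sum_jp_{ij}(x_i-\phi_{ij}\xi_{ij})$. Convexity and expansion of the squares give, respectively,
$$|r_i|^2\le\Gamma_i,\qquad 2\operatorname{Re}\bar x_ir_i=\Gamma_i+|x_i|^2-\sum_jp_{ji}|\xi_{ij}|^2. \tag{14}$$

In each cell let $\zeta(x)=x_5-\kappa\phi_{54}x_4$. By (12), $(X_0z)_4=b_{45}(z_5-\zeta(z))$ and $(X_0z)_5=-\nu\zeta(z)$. Therefore
$$f_2=r_2+\mu z_2,\qquad f_4=r_4+b_{45}\zeta(z),\qquad f_5=r_5+\nu\zeta(z), \tag{15}$$
and $f_i=r_i$ at all other indices.

Let $W=\operatorname{diag}(w_i)$ and
$$V_0(x)=\sum_{(i,j)\ \rm delayed}w_ip_{ji}|x_j|^2,$$
so that $0\le V_0(x)\le2R\|x\|^2$. Multiply the identity in (14) by $w_i$ and sum over $i$:
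$$2\operatorname{Re}x^*Wr=\sum_iw_i\Gamma_i+\sum_i((I-\Pi)w)_i|x_i|^2+V_0(x)-V_0(y).$$
Here $((I-\Pi)w)_i=g_i-1+\sigma+\theta s_i$. When we add (13), the terms $g_i-1$ cancel. Using (15), we arrive at
$$x^*Qx+2\operatorname{Re}x^*Wf=\sigma\|x\|^2+\mathcal E+V_0(x)-V_0(y)+\sum_{\rm cells}Z, \tag{16}$$
where
$$\mathcal E=\sum_i\big(w_i\Gamma_i+\theta s_i|x_i|^2\big)+\sum_{\rm cells}\nu\kappa|x_5-\phi_{54}x_4|^2,$$
$$Z=2\operatorname{Re}\Big[\mu w_2\bar x_2z_2+\overline{(w_4b_{54}x_4+\theta\nu x_5)}\,\zeta(z)\Big].$$

*Step 3. Estimates in a cell.* In each cell put
$$J(x)=\Big(\sum_{i=2}^5|x_i-\phi_{i,i-1}x_{i-1}|^2\Big)^{1/2}.$$
Pairs with $j<i$ are not delayed, so (4) and (8) give $\mathcal E\ge\|x\|_H^2$. The pairs $(2,1),(3,2),(4,3),(4,5)$ are not delayed either, and so
$$\sum_{i=2}^5w_i\Gamma_i\ge\tfrac12\eta^6RJ(x)^2+|r_5|^2 .$$
Averaging the two resulting bounds for $\mathcal E$, we find, with $c_1=\eta^6/16$,
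$$\mathcal E\ge\tfrac12\|x\|_H^2+\sum_{\rm cells}\Big(4c_1RJ(x)^2+\tfrac12|r_5|^2\Big). \tag{17}$$

Let $\psi=\phi_{54}\phi_{43}\phi_{32}$ and $t=w_4p_{54}+\theta\nu$, so that $0<t\le CR$. Both $x_5$ and $\phi_{54}x_4$ differ from $\psi x_2$ by at most $CJ(x)$. Hence
$$\zeta(x)=(1-\kappa)\psi x_2+\zeta_1(x),\qquad w_4b_{54}x_4+\theta\nu x_5=t\psi x_2+\zeta_2(x),$$
where $\zeta_1,\zeta_2$ are linear forms with $|\zeta_1(x)|\le CJ(x)$ and $|\zeta_2(x)|\le CRJ(x)$. In view of (10), there are constants $C_1,C_2$ such that
$$2t|\psi\zeta_1(x)|\le C_1RJ(x),\qquad 2|\zeta_2(x)|\le C_2\nu J(x). \tag{18}$$

Define
$$\chi=\mu w_2+t(1-\kappa)|\psi|^2,\qquad V_1(x)=\chi|x_2|^2+2t\operatorname{Re}\overline{\psi x_2}\,\zeta_1(x).$$
We use the identities
$$2\operatorname{Re}\bar x_2z_2=|x_2|^2-|y_2|^2+|z_2|^2,\qquad \bar x_2\zeta_1(z)=\bar x_2\zeta_1(x)-\bar y_2\zeta_1(y)-\bar z_2\zeta_1(y).$$
They give
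$$Z=V_1(x)-V_1(y)+\chi|z_2|^2-2t\operatorname{Re}\overline{\psi z_2}\,\zeta_1(y)+2\operatorname{Re}\overline{\zeta_2(x)}\,\zeta(z). \tag{19}$$

By (8), $\chi\ge(\frac12\eta^4\mu-C)R$. **First fix $\mu$** so large that this lower bound is at least $C_1^2R/(2c_1)$. **Then fix $R$** so that (7) holds and $R\ge C_2^2/(2c_1)$. Both numbers depend only on $\eta$ and $\ell$, and from now on they are absorbed into the constants. In particular, $|\beta_i|\le C$.

By (18) and the choice of $\mu$, for every $a\in\mathbb C$ and every vector $y$,
$$2t|\psi a\,\zeta_1(y)|\le\tfrac12\chi|a|^2+c_1RJ(y)^2. \tag{20}$$
By (15), $\zeta(z)=(f_5-r_5)/\nu$. So (18) and the choice of $R$ give
$$2|\zeta_2(x)\zeta(z)|\le C_2J(x)(|r_5|+|f_5|)\le\tfrac12|r_5|^2+c_1RJ(x)^2+C_2J(x)|f_5| .$$
Inserting both estimates into (19), we obtain
$$Z\ge V_1(x)-V_1(y)-c_1R\big(J(x)^2+J(y)^2\big)-\tfrac12|r_5|^2-C_2J(x)|f_5|. \tag{21}$$

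Now put
$$V(x)=V_0(x)+\tfrac12\|x\|_H^2+\sum_{\rm cells}\big(V_1(x)+2c_1RJ(x)^2\big).$$
By (20), the term of each cell is at least $\frac12\chi|x_2|^2+c_1RJ(x)^2$, and hence at least $c\sum_{i=1}^5|x_i|^2$. Together with (5), this proves the lower bound in
$$c\|x\|^2\le V(x)\le C\|x\|^2. \tag{22}$$
The upper bound holds because the cells are disjoint. Combining (16), (17) and (21) yields the central inequality
$$\sigma\|x\|^2+V(x)-V(y)\le x^*Qx+C\|x\|\,\|F_0(x-y)+Hy\|\quad\text{for all }x,y. \tag{23}$$

Finally, take $y=x$ in (16). Then $Z=0$, $f=Hx$, and $0\le\mathcal E\le C\|x\|_H^2$ by (4). Since $\|Hx\|\le\sqrt2\|x\|_H\le2\|x\|$, it follows that
$$\big|x^*Qx-\sigma\|x\|^2\big|\le C\|x\|\,\|x\|_H. \tag{24}$$

*Step 4. The iteration for $A$.* Use the parameters (11) with
$$\sigma=\max\{\sqrt\delta,\ \gamma/\gamma_0\}.$$
The number $\gamma_0\le1$ will be taken small, and the constants do not depend on it until it is fixed in Step 5. Note that $\gamma\le\gamma_0\sigma$. Also $\sigma\le1$, because $\delta\le1$ and $\gamma\le\gamma_0$.

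Each entry of $L$ or $X$ is the corresponding entry of $L_0$ or $X_0$ multiplied by at most three factors $1+\varepsilon_{ij}$. By (12) and $\phi_{54}=b_{54}/p_{54}$, the matrix $F$ is therefore $C$-aligned, and $F-F_0$ is $C\gamma$-aligned. Lemma 2.2 gives $\|F-F_0\|\le C\gamma$.

Take $y=0$ in (23), and use (22) and $x^*Qx\le2\|x\|\|F_0x\|$. This gives $\|x\|\le C\|F_0x\|$. For small $\gamma_0$, it follows that $F$ is nonsingular and $\|F^{-1}\|\le C$. Since $K_\beta^3=0$ and $\|K_\beta\|\le C$, we also have $\|M_\beta^{-1}\|\le C$.

Let $e^m=T_\beta^me^0$ and $d^m=e^m-e^{m-1}$. Fix $m\ge1$ and write $e=e^m$, $y=d^m$, $x=d^{m+1}$. By (3),
$$Fx=-Ae,\qquad F(x-y)+Ay=0. \tag{25}$$
The first equation gives the energy identity
$$\|e+x\|_H^2-\|e\|_H^2=-x^*Qx-2\operatorname{Re}x^*\big((F-F_0)x+(A-H)e\big).$$
The second gives $\|F_0(x-y)+Hy\|\le C\gamma(\|x\|+\|y\|)$. Adding the energy identity to (23) cancels $x^*Qx$, and Definition 2.3 yields
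$$\|e+x\|_H^2+V(x)-\|e\|_H^2-V(y)\le-\sigma\|x\|^2+C\gamma\big(\|x\|^2+\|y\|^2+\|e\|_H^2\big). \tag{26}$$

*Step 5. A Lyapunov function.* Apply Lemma 2.2 to $F^*$, and put $\Phi(e)=e^*\Lambda e$. By (25), $\operatorname{Re}x^*F^*e=-\|e\|_H^2$. Therefore
$$\begin{aligned}\Phi(e+x)-\Phi(e)&=2\operatorname{Re}x^*\Lambda e+x^*\Lambda x\\&\le-2\|e\|_H^2+C\|x\|\|e\|_H+C\|x\|^2\\&\le-\|e\|_H^2+C\|x\|^2.\end{aligned} \tag{27}$$
Next, $2\operatorname{Re}e^*F_0e=e^*Qe+\|e\|_H^2$. So Lemma 2.2 and (24) give
$$\big|\Phi(e)-\tfrac12\sigma\|e\|^2\big|\le C\gamma\|e\|^2+C\|e\|\|e\|_H .$$
For small $\gamma_0$, the first term on the right is at most $\frac14\sigma\|e\|^2$. We complete the square for a lower bound, and use $\delta\|e\|^2\le\|e\|_H^2$ and $\sigma^2\ge\delta$ for an upper bound. This gives
$$-C\|e\|_H^2\le\sigma\Phi(e)\le C\frac{\sigma^2}{\delta}\|e\|_H^2. \tag{28}$$

For a small constant $c_2>0$, define
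$$\Psi_m=\|e^m\|_H^2+V(d^m)+\tfrac12\sigma\|d^m\|^2+c_2\sigma\Phi(e^m).$$
By (22) and (28), if $c_2$ is small enough, then
$$\tfrac12\|e^m\|_H^2\le\Psi_m\le C\frac{\sigma^2}{\delta}\big(\|e^m\|_H^2+\|d^m\|^2\big). \tag{29}$$
By (26) and (27),
$$\begin{aligned}\Psi_{m+1}-\Psi_m\le{}&-\tfrac12\sigma\big(\|x\|^2+\|y\|^2\big)-c_2\sigma\|e\|_H^2+Cc_2\sigma\|x\|^2\\&+C\gamma_0\sigma\big(\|x\|^2+\|y\|^2+\|e\|_H^2\big).\end{aligned}$$
Fix first $c_2$ and then $\gamma_0$ sufficiently small. With (29), we obtain
$$\Psi_{m+1}-\Psi_m\le-c\sigma\big(\|e^m\|_H^2+\|d^m\|^2\big)\le-c\frac{\delta}{\sigma}\Psi_m .$$

Moreover, $\|d^1\|=\|F^{-1}Ae^0\|\le C\|e^0\|_H$, so $\Psi_1\le C\sigma^2\delta^{-1}\|e^0\|_H^2$. Since $\delta/\sigma\le1$, we conclude that
$$\|e^m\|_H\le C\frac{\sigma}{\sqrt\delta}\exp(-cm\delta/\sigma)\,\|e^0\|_H .$$
As $\sigma\le(\sqrt\delta+\gamma)/\gamma_0$, this proves (6). □

For M-matrices, the parameters $0\le\beta_i\le1$ keep the iteration matrix nonnegative. The next theorem shows that they cannot produce this acceleration.

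**Theorem 3.2.** *Let $A$ be a symmetric M-matrix of order $n\ge3$ with unit diagonal and $|a_{i+1,i}|\ge\eta$ for all $i$. Let $\delta=\lambda_{\min}(A)$. If $0\le\beta_i\le1$ for all $i$, then*
$$\rho(T_\beta)\ge1-4\delta/\eta^2 .$$

**Proof.** The matrix $B=L+U$ is nonnegative and irreducible, so there is a vector $v>0$ with $Av=\delta v$. From $Bv\le v$ we get $v_{i+1}\ge\eta v_i$. Hence $(Uv)_i\ge\eta^2v_i$ for $i<n$.

Every row of $B$ has Euclidean norm less than $1$. For each $i<n$, one of the rows $i$, $i+1$ contains $|a_{i,i+1}|$ and another entry that is at least $\eta$. Thus $a_{i,i+1}^2\le1-\eta^2$. Since $0\le K_\beta\le L$, the matrix
$$M_\beta=I-D_\beta-(L-K_\beta)-K_\beta L$$
is a lower triangular M-matrix with diagonal entries at least $\eta^2$. Also $N_\beta\ge U\ge0$, so $T_\beta\ge0$.

We have $M_\beta v=N_\beta v+\delta(I+K_\beta)v\ge Uv$. Therefore $M_\beta(v+v_n\mathbf e_n)\ge\eta^2v$, and so $M_\beta^{-1}v\le2\eta^{-2}v$. Because $(I+K_\beta)v\le2v$,
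$$T_\beta v=v-\delta M_\beta^{-1}(I+K_\beta)v\ge(1-4\delta\eta^{-2})v .$$
The Collatz–Wielandt bound for nonnegative matrices finishes the proof. □

Our last theorem shows that the exponent in (6) has the right order in both $\delta$ and $\gamma$.

**Theorem 3.3.** *Let $0<\delta<1/4$, $0\le\gamma\le1$ and $a_\pm=\frac12(1-\delta)(1\pm\gamma/2)$. Let $A=\operatorname{tridiag}(-a_-,1,-a_+)$ have order $n\ge5$. Then $A$ is $\gamma$-Hermitian, $H$ is a $(3/8,4)$-linked H-matrix, and $\lambda_{\min}(H)\ge\delta$.*

*For every $m\ge1$ there is an $n_0$ such that, for all $n\ge n_0$ and all complex parameter vectors $\beta^{(1)},\ldots,\beta^{(m)}$ for which the sweeps are defined,*
$$\|T_{\beta^{(m)}}\cdots T_{\beta^{(1)}}\|_H\ge\frac13\Big(1-\frac{4\delta}{\sqrt{4\delta+\gamma^2}}\Big)^m. \tag{30}$$

**Proof.** The matrix $H$ is strictly diagonally dominant, with subdiagonal entries $-(1-\delta)/2$. With $x_0=x_{n+1}=0$,
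$$\|x\|_H^2=\delta\|x\|^2+\frac{1-\delta}2\sum_{i=0}^n|x_{i+1}-x_i|^2,\qquad ((A-H)x)_i=-\frac{(1-\delta)\gamma}{4}(x_{i+1}-x_{i-1}).$$
These formulas give the first assertions.

Let $j=\lceil n/2\rceil$ and $e=A^{-1}\mathbf e_j$. Then $e$ is real and $\|e\|_H^2=e^{\mathrm T}Ae=e_j$.

Suppose that a vector $x$ satisfies $(Ax)_i=0$ for $i<k$. Since $F$ in (3) is lower triangular, $(T_\beta x)_i=x_i$ for $i<k$. Since $A$ is tridiagonal, $(AT_\beta x)_i=0$ for $i<k-1$. By induction, $m$ sweeps leave the entries $e_i$ with $i\le j-m$ unchanged. Whatever the parameters are, it follows that
$$\|T_{\beta^{(m)}}\cdots T_{\beta^{(1)}}\|_H^2\ge\frac{\delta}{e_j}\sum_{i\le j-m}e_i^2. \tag{31}$$

Put $\Delta=\sqrt{1-4a_-a_+}$ and $z_\pm=2a_\pm/(1+\Delta)\in(0,1)$. Since $\|L+U\|\le1-\delta$, the Neumann series shows that $(e_{j+k})_k$, extended by zero, converges in $\ell^2(\mathbb Z)$ as $n\to\infty$ to the solution of the doubly infinite system. By substitution, this solution is $z_+^{-k}/\Delta$ for $k\le0$ and $z_-^k/\Delta$ for $k\ge0$. So the right side of (31) tends to
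$$\frac{\delta\,z_+^{2m}}{\Delta(1-z_+^2)} .$$

The polynomial $a_-z^2-z+a_+$ has the roots $z_+$ and $(1+\Delta)/(2a_-)$, and its value at $z=1$ is $-\delta$. Therefore
$$\delta=(1-z_+)\Big(\frac{1+\Delta}2-a_-\Big)\ge\frac{(1-z_+)\Delta}2 .$$
Thus the limit is at least $z_+^{2m}/4$, and $z_+\ge1-2\delta/\Delta$. Finally,
$$\Delta^2=\delta(2-\delta)(1-\gamma^2/4)+\gamma^2/4\ge\delta+\gamma^2/4 .$$
This proves (30) for all large $n$. □

**Remark 3.1.** Let $A$ be a Hermitian H-matrix with unit diagonal.

(a) Suppose that $|a_{i+1,i}|\ge\eta$ for all $i$, and let $5\le k\le n$. Taking one cell in each of the $\lfloor n/k\rfloor$ successive groups of $k$ indices shows that $A$ is $(\eta,2k)$-linked. Hence a rate of order $\sqrt\delta$ is obtained by modifying at most $3n/k$ equations, with constants depending only on $\eta$ and $k$.

(b) Suppose only that each component of the graph of strong edges contains a path on five vertices. Choose a maximal family of disjoint such paths, and number each of them consecutively. By maximality, every index is within four strong edges of the family. Theorem 3.1 therefore applies after a symmetric permutation.

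**Remark 3.2.** Consider the operator
$$-\nabla\cdot(k\nabla u)+\mathbf b\cdot\nabla u+\tfrac12(\nabla\cdot\mathbf b)u,$$
where $k$ lies between two positive constants and $\mathbf b$ is bounded and Lipschitz. Discretize it on any subset of a uniform grid of width $h$ in the unit cube, with zero values outside the subset. Use the standard conservative scheme for diffusion and skew-symmetric central differences for convection. Order the points lexicographically and scale symmetrically to unit diagonal.

Every maximal run of grid points in the first coordinate direction ends in a row of $H$ that is uniformly strictly dominant. It can be filled with cells, up to at most four points. So $H$ is $(\eta,4)$-linked, with $\eta$ independent of $h$. The discrete Poincaré inequality allows $\delta$ to be taken proportional to $h^2$.

Relative to the diffusion stencil, the convection stencil has entries $O(h)$ and sum $O(h^2)$. The same inequality then gives $\gamma=O(h)$. For small $h$, Theorem 3.1 thus gives $O(h^{-1}\log(1/\epsilon))$ sweeps for an error reduction by $\epsilon\le1/2$. This includes discontinuous $k$ and recirculating flows.

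**Remark 3.3.** Given $v$, $\delta$ and $\gamma$, the parameters (11) require one linear solve with $I-\Pi_{OO}$ and one quadratic equation per cell. By Lemma 2.1, the condition number of that system in the maximum norm is at most $2\tau$, independently of $n$ and $\delta$. By (3) and (12), a sweep costs an ordinary Gauss–Seidel sweep plus a bounded number of operations per cell.

The constants in the proof are far from optimized, and we claim no practical advantage over SOR. Theorem 3.3 concerns norm estimates that are uniform in $n$; it does not bound the spectral radius for a fixed $n$. We leave open whether the rate $\sqrt\delta$ can be reached with nonnegative parameters, some of which exceed $1$.

## References

[1] Q. Liu, G. Chen, J. Cai, Convergence analysis of the preconditioned Gauss–Seidel method for H-matrices, Comput. Math. Appl. 56 (2008) 2048–2053.

[2] A.D. Gunawardena, S.K. Jain, L. Snyder, Modified iterative methods for consistent linear systems, Linear Algebra Appl. 154–156 (1991) 123–143.

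[3] T. Kohno, H. Kotakemori, H. Niki, M. Usui, Improving the modified Gauss–Seidel method for Z-matrices, Linear Algebra Appl. 267 (1997) 113–123.

[4] W. Li, W. Sun, Modified Gauss–Seidel type methods and Jacobi type methods for Z-matrices, Linear Algebra Appl. 317 (2000) 227–240.

[5] A. Hadjidimos, D. Noutsos, M. Tzoumas, More on modifications and improvements of classical iterative schemes for M-matrices, Linear Algebra Appl. 364 (2003) 253–279.

[6] Q. Liu, G. Chen, Convergence analysis of preconditioned AOR iterative method for linear systems, Math. Probl. Eng. 2010 (2010), Article ID 341982.

[7] D.M. Young, Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. 76 (1954) 92–111.

[8] W. Kahan, Gauss–Seidel Methods of Solving Large Systems of Linear Equations, Ph.D. thesis, University of Toronto, 1958.

[9] R.S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, Berlin, 2000.

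[10] P.R. Garabedian, Estimation of the relaxation factor for small mesh size, Math. Tables Aids Comput. 10 (1956) 183–185.

[11] C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. 202 (2009), no. 950.

[12] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
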